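# The Price of a Unique Fixed Point in Reputation-Based Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

A reputation-based ranking algorithm scores each object by a weighted mean of its ratings. It weights each user by a function of the distances between that user's ratings and the scores. Li, Yu, Huang and Cheng ask that such an algorithm have a unique fixed point and also resist spammers. In this paper, we show that the first requirement limits the second.

Consider any positive, continuous, symmetric, non-increasing reputation function that has a unique fixed point on every network with ratings in $[0,1]$. Suppose that the actual ratings lie in a shorter interval, that each user rates $d$ of at least $2d$ objects, and that each object has at most $h$ genuine ratings and on average $\nu$ random ones. Then the expected Kendall Tau between the rankings with and without spam is $O(dh/\sqrt\nu)$. For fixed $d$, this is the threshold of the plain average.

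For complete networks with two nearby rating values, we obtain sharp results. On an explicit network with a fraction $q<1/3$ of truthful users, their reputation is at most $(1-q)/(1-3q)$ times that of a spammer. This ratio is asymptotically optimal, and the threshold for perfect ranking on this network is $q=1/4$. If uniqueness is dropped, two truthful users suffice.

## 1 Introduction

Rating sites collect scores from users of unknown reliability and must turn them into a ranking of objects. The simplest method is the arithmetic average (AA). Reputation-based algorithms try to improve on it by alternating between two steps. They lower the weight of users who disagree with the current scores, and they recompute the scores with the new weights.

Li, Yu, Huang and Cheng [9] list the properties that such an algorithm should have. The first two are convergence to a unique fixed point and robustness to spammers. They obtain six algorithms by combining the L1 or squared L2 distance with the aggregator AVG, MAX or MIN. They prove the first property, and test the second by adding users who give random, maximal or minimal ratings.

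How much more robust could such an algorithm be, with a better distance, a better aggregator or a steeper penalty? Bounds on a contraction constant do not answer this question, because a fixed point can be unique without any contraction. Results on convex objectives do not answer it either, because the iteration need not minimize an objective. We derive lower bounds from uniqueness itself.

Our contributions are as follows.

First, we prove a square-root barrier for the three spammer types of [9]. It applies to every non-increasing reputation function that guarantees uniqueness, provided the ratings do not span the whole scale. When all users rate a fixed number of objects, spam erases the ranking once the number of random ratings per object is much larger than the square of the number of genuine ones. AA has the same threshold. The barrier also holds on complete networks with truthful genuine users and at least logarithmically many objects.

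Second, we study complete networks with two nearby rating values and spammers who toss coins. Suppose that the truthful users are a vanishing fraction of all users, and that the number of objects is superlogarithmic and subexponential in the number of users. Then every such algorithm orders almost all pairs exactly as AA does.

Third, on an explicit network in which the spammers' ratings are exactly independent, we determine the best possible gain over AA. With 10 truthful users and 90 spammers, for example, a truthful user has at most $89/71$ times the reputation of a spammer. Matching constructions give the optimal error exponent on this family. A reputation function without the uniqueness guarantee ranks it perfectly with only two truthful users.

These results concern heavy spam. They do not contradict the experiments of [9], which use spamming ratios of at most 50%.

Section 2 reviews earlier work, and Section 3 gives the model. We prove the lower bounds in Section 4 and give the matching constructions in Section 5. Section 6 concludes.

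## 2 Related Work

**Reputation-based ranking:** Laureti et al. [8] weight each user by a negative power of the mean squared distance. De Kerchove and Van Dooren [1, 2] use an affine function of that distance to obtain a unique solution. They observe that other weights can give several solutions, which may reflect two trends of opinion [1]. Li et al. [9] prove uniqueness by a contraction argument. Their update divides by the number of raters. Saúde et al. [10] divide by the total reputation instead, prove convergence under a Lipschitz condition, and study bribery. These papers analyze particular algorithms or give sufficient conditions for uniqueness. We are not aware of a published lower bound on ranking error that follows from uniqueness.

**Crowdsourcing with spammers:** Our two-valued model is a version of the spammer-hammer model of Karger, Oh and Shah [7]. For a fraction $q$ of reliable workers, they show that majority voting needs order $q^{-2}\log(1/\varepsilon)$ answers per task to reach error $\varepsilon$, while order $q^{-1}\log(1/\varepsilon)$ is optimal. Gao and Zhou [5] show that majority voting with $n^\gamma$ experts among $n$ workers is consistent exactly when $\gamma>1/2$. We extend this square-root barrier from one estimator to a whole class of iterations. The closest result in spirit is due to Shah and Zhou [11]. They show that, under natural axioms, an objective function that models spammers cannot be convex. Their theorem concerns the form of the objective. Ours assume no objective and bound the quality of the output.

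**Robust statistics:** It is classical that location estimators which discount distant points strongly can have several solutions on symmetric multimodal data [4]. Lemma 4.1 turns this idea, which is also behind the observation in [1], into an inequality for arbitrary aggregators. Lemma 4.3 plays the role of a leave-one-out argument. For $p=2$, the rule in Section 5 is a smoothed form of Weiszfeld's iteration [12], whose weights also appear in [8].

## 3 Reputation-Based Ranking with a Unique Fixed Point

We use the notation of [9]. A rating network $G=(U,O,R)$ has $n$ users and $m$ objects, none of them isolated. User $i$ rates the set $O_i$, object $j$ is rated by the set $I_j$, and the ratings $R_{ij}$ lie in $[0,1]$.

A *reputation rule* $w$ consists of one continuous symmetric function $[0,1]^d\to(0,\infty)$ for each $d\ge1$. Given scores $r\in[0,1]^m$, one iteration computes

$$
c_i(r)=w\big((|R_{ij}-r_j|)_{j\in O_i}\big),\qquad
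T_j(r)=\frac{\sum_{i\in I_j}c_i(r)R_{ij}}{\sum_{i\in I_j}c_i(r)}.
\tag{3.1}
$$

We call the numbers $|R_{ij}-r_j|$ the *residuals* of user $i$. The *pull* of user $i$ on object $j$ is $f_{ij}(r)=c_i(r)(R_{ij}-r_j)$, and it is $0$ if $j\notin O_i$. Put $F_j=\sum_i f_{ij}$. The fixed points of $T$ are the zeros of $F$, and Brouwer's theorem gives at least one.

A rule is *well-posed* if every network has exactly one fixed point. It is *admissible* if it is also non-increasing in each residual.

For example, the six reputation functions of [9], used in (3.1), are admissible when their decay constant satisfies $\lambda<1/2$. Indeed,

$$
T_j(r')-T_j(r)=\frac{\sum_{i\in I_j}(c_i(r')-c_i(r))(R_{ij}-T_j(r))}{\sum_{i\in I_j}c_i(r')}
$$

has absolute value at most $\frac{\lambda}{1-\lambda}\|r'-r\|_\infty$. In contrast, take $w(x)=1/(0.04+x^2)$ and one object with ratings $0.25$ and $0.75$. Then $0.35$, $0.5$ and $0.65$ are all fixed points.

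We compare scores $r$ with a non-constant reference vector $t$ through

$$
\tau(r,t)=\text{the mean of }\operatorname{sign}(r_j-r_k)\text{ over all pairs with }t_j>t_k .
$$

This is Kendall Tau on the pairs that $t$ orders. If $t$ is the output before spam is added, it is the robustness measure of [9], up to the treatment of ties.

**3.1 The Spam Models.** The genuine users and their ratings are fixed, and $N$ spammers act independently. Each spammer chooses a uniformly random set of $d$ objects and rates them independently from its own distribution. All ratings, genuine or not, lie in an interval $J\subset[0,1]$ of length $b<1$.

Fix $y_0$ and $\delta>0$. Call a rating *low* if it is at most $y_0-\delta$, and *high* if it is at least $y_0+\delta$. A spammer is *random* if low and high ratings each have probability at least $1/3$. We assume that $N_0\ge1$ spammers are random. The others are unrestricted, and may for instance always give the maximal or the minimal rating. One to five stars, scaled to $\{0.2,\dots,1\}$, fit this model with $b=0.8$. A uniform spammer is then random with $y_0=0.6$ and $\delta=0.2$.

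We consider four settings.

**The sparse model:** Here $m\ge2d$. Every genuine user rates $d$ objects, and every object has between $1$ and $h$ genuine ratings. The genuine network is otherwise arbitrary. Let $\nu=N_0d/m$ be the expected number of ratings that an object receives from random spammers.

**The complete model:** Here $d=m$. There are $h\ge1$ genuine users, and they are *truthful*: each reports the same non-constant vector $t$. Thus $n=h+N$.

**The coin model:** This is the complete model with only two rating values $y_0\pm a$, where $0<a\le1/6$ is fixed. Three and four stars are an example. Every spammer tosses a fair coin for every object.

**The balanced network $B(h,N)$:** This is a deterministic version of the coin model. It has one object for each $(z,\epsilon)\in\{\pm1\}\times\{\pm1\}^N$. The truthful users rate this object $y_0+az$, and spammer $i$ rates it $y_0+az\epsilon_i$.

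**3.2 Our Results.** Table 1 summarizes the bounds. All four hold for every admissible rule, and the last holds for every well-posed rule.

Table 1: Summary of the bounds. Constants depend on $b$ and $\delta$, and in the second row on the variance of $t$.

| Setting | Further condition | Bound | Theorem |
|---|---|---|---|
| Sparse | none | $\mathbb E\tau=O(dh/\sqrt\nu)$ | 4.1 |
| Complete | $m\ge C\log n$ | $\mathbb E\tau=O(h/\sqrt{N_0})$ | 4.2 |
| Coin | $h=o(n)$, $\log n=o(m)$, $\log m=o(n)$ | same order as AA on almost all pairs | 4.3 |
| Balanced | $q=h/n<1/3$ | reputation ratio at most $\frac{1-q}{1-3q}$ | 4.4 |

## 4 Analysis of the Lower Bounds

**What uniqueness implies for reputations:** We first show that a well-posed rule cannot lower a reputation faster than the residuals grow.

LEMMA 4.1. *Let $w$ be well-posed, $x\in[0,1/2]^d$, $\emptyset\ne S\subseteq\{1,\dots,d\}$ and $\theta>0$. Suppose that $x_j+\theta/2\le1/2$ for $j\in S$, and let $\bar x_S$ be the mean of $x$ over $S$. Then*

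$$w(x)\,\bar x_S\le w(x+\theta\mathbf 1_S)\,(\bar x_S+\theta).$$

*Proof.* We build a network with $d$ objects. It has one user for each triple $(\sigma,\alpha,\beta)$, where $\sigma$ is one of the $|S|$ cyclic shifts of $S$ and $\alpha,\beta\in\{\pm1\}$. This user gives the rating $\frac12+\alpha(x_{\sigma(j)}+\theta/2)$ to each $j\in S$, and $\frac12+\beta x_j$ to each $j\notin S$.

Consider the scores $\frac12\mathbf 1+u\mathbf 1_S$ for $0\le u\le\frac12$. By symmetry of $w$, a user's reputation depends only on $\alpha$ and $u$. Call it $c_\alpha(u)$. Outside $S$, the pulls for $\beta=\pm1$ cancel. On each object of $S$, the pulls add up to $2|S|\varphi(u)$, where

$$\varphi(u)=c_+(u)(\bar x_S+\theta/2-u)-c_-(u)(\bar x_S+\theta/2+u).$$

Hence every zero of $\varphi$ gives a fixed point. We have $\varphi(0)=0$ and $\varphi(1/2)<0$. If $\varphi(\theta/2)$ were positive, there would be a second zero in $(\theta/2,1/2)$. Therefore

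$$0\ge\varphi(\theta/2)=w(x)\bar x_S-w(x+\theta\mathbf 1_S)(\bar x_S+\theta).\qquad\square$$

From now on, $\kappa=(1-b)/2$, $w_0=w(b,\dots,b)$ with $d$ arguments, and $\bar x$ is the mean of all entries of $x$.

LEMMA 4.2. *If $w$ is admissible and $x\in[0,b]^d$, then $w(x)\ge w_0$ and $w(x)\bar x\le w_0/\kappa$.*

*Proof.* The first claim is monotonicity. For the second, put $x'_j=\min(x_j,\kappa)\ge\kappa x_j$. We apply Lemma 4.1 to $x'$, with all coordinates in $S$ and $\theta=b$. Together with monotonicity, it gives

$$\kappa\,w(x)\bar x\le w(x')\overline{x'}\le w(x'+b\mathbf 1)(\kappa+b)\le w_0.\qquad\square$$

**What uniqueness implies for the order of two objects:** Bounded reputations do not yet bound the ranking error, because the reputations depend on the very ratings being averaged. The next lemma removes the dependence that matters.

Fix objects $j\ne k$. The *mirror* of a user is obtained by exchanging its entries for $j$ and $k$, where an entry may be "unrated". Let $G^\circ$ contain every user of $G$ together with its mirror. Let $P$ be the orthogonal projection of $\mathbb R^m$ that replaces coordinates $j$ and $k$ by their mean.

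LEMMA 4.3. *Let $w$ be well-posed, and let $r$ and $r^\circ$ be the fixed points of $G$ and $G^\circ$. With $F$ computed in $G$, we have $r^\circ_j=r^\circ_k$, $PF(r^\circ)=0$, and*

$$\operatorname{sign}(r_j-r_k)=\operatorname{sign}\big(F_j(r^\circ)-F_k(r^\circ)\big).$$

*Proof.* Exchanging $j$ and $k$ maps $G^\circ$ to itself, so uniqueness gives $r^\circ_j=r^\circ_k$. At any score vector $\rho$ with $\rho_j=\rho_k$, a user and its mirror have the same reputation. The total pull in $G^\circ$ is then $2PF(\rho)$. Hence

$$r^\circ\text{ is the only }\rho\in[0,1]^m\text{ with }\rho_j=\rho_k\text{ and }PF(\rho)=0.\tag{4.1}$$

Let $\Delta=F_j(r^\circ)-F_k(r^\circ)$. If $\Delta=0$, then $F(r^\circ)=0$, so $r=r^\circ$ and the claim holds. By symmetry, it remains to treat $\Delta>0$.

Choose $\gamma>0$ with $\gamma\sum_i c_i\le1$ on $[0,1]^m$. Then $V(\rho)=\rho+\gamma F(\rho)$ maps the cube to itself, because each coordinate is a convex combination of a score and ratings. Define $V^*(\rho)=V(\rho)$ if $V_j(\rho)\ge V_k(\rho)$, and $V^*(\rho)=PV(\rho)$ otherwise. This is a continuous map of the cube to itself, so it has a fixed point $\rho$.

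Suppose that $V_j(\rho)<V_k(\rho)$. Then $\rho=PV(\rho)$, so $\rho=r^\circ$ by (4.1). This gives $V_j(\rho)-V_k(\rho)=\gamma\Delta>0$, a contradiction. Therefore $\rho=V(\rho)$ and $\rho_j\ge\rho_k$, which means that $\rho=r$ and $r_j\ge r_k$. Equality would give $r=r^\circ$ by (4.1), and hence $\Delta=0$. So $r_j>r_k$. ☐

Let $\mathcal F$ be the information that reveals each spammer only up to mirroring. It determines $G^\circ$, the vector $r^\circ$, and all reputations at $r^\circ$.

LEMMA 4.4. *Let $w$ be well-posed and $\xi>0$. Let $L$ be the sum of $f_{ij}(r^\circ)-f_{ik}(r^\circ)$ over the genuine users. Let $K$ be the number of spammers with $|f_{ij}(r^\circ)-f_{ik}(r^\circ)|\ge\xi$. Then*

$$\big|\mathbb E[\operatorname{sign}(r_j-r_k)\mid\mathcal F]\big|\le\frac{|L|/\xi+1}{\sqrt{K+1}}.$$

*Proof.* The spammers are independent, and the law of each is invariant under mirroring. Given $\mathcal F$, each therefore takes its two possible forms with equal probability, independently of the others. Mirroring negates $f_{ij}(r^\circ)-f_{ik}(r^\circ)$. By Lemma 4.3, $\operatorname{sign}(r_j-r_k)=\operatorname{sign}(L+Z)$, where $Z$ is a sum of fixed numbers with independent fair signs. Since $Z$ is symmetric, the left side of the claim equals $\Pr(-|L|<Z\le|L|\mid\mathcal F)$.

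Condition also on the signs of the terms smaller than $\xi$. The Littlewood–Offord theorem of Erdős [3] states that a sum of $K$ numbers of size at least $\xi$, with independent fair signs, lies in a given half-open interval of length $2\xi$ with probability at most $2^{-K}\binom K{\lfloor K/2\rfloor}$. This is at most $(K+1)^{-1/2}$. Our interval is covered by $\lceil|L|/\xi\rceil$ such intervals. ☐

We also use an elementary fact. If $X$ counts the successes in $N_0$ independent trials, each with success probability at least $p$, then

$$\mathbb E\frac1{X+1}=\int_0^1\mathbb E u^X\,du\le\int_0^1(1-p+pu)^{N_0}\,du\le\frac1{N_0p}.\tag{4.2}$$

**The barrier on sparse networks:** With these lemmas, we prove the first bound.

THEOREM 4.1. *In the sparse model, for every admissible rule and every fixed non-constant $t$,*

$$\mathbb E\,\tau(r,t)\le\frac{13}{(1-b)\delta}\cdot\frac{dh}{\sqrt\nu}.$$

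*Proof.* Fix a pair $j,k$. All entries of $r^\circ$ lie in $J$, so all residuals lie in $[0,b]$. By Lemma 4.2, a user with residuals $x$ has reputation at least $w_0$, and each of its pulls has size at most $w(x)d\bar x\le dw_0/\kappa$. Hence $|L|\le2hdw_0/\kappa$.

Let $K_-$ count the random spammers who rate exactly one of $j,k$ and give it a low rating. Define $K_+$ in the same way for high ratings. Whatever the value of $r^\circ_j=r^\circ_k$, either all low ratings or all high ratings are at distance at least $\delta$ from it. With $\xi=\delta w_0$, we thus have $K\ge\min(K_-,K_+)$.

A spammer rates exactly one of the two objects with probability $\frac{2d(m-d)}{m(m-1)}\ge d/m$. By (4.2),

$$\mathbb E\frac1{K+1}\le\mathbb E\frac1{K_-+1}+\mathbb E\frac1{K_++1}\le\frac6\nu .$$

Lemma 4.4 and Jensen's inequality now give

$$\mathbb E\operatorname{sign}(r_j-r_k)\le\Big(\frac{4dh}{(1-b)\delta}+1\Big)\sqrt{\frac6\nu}\le\frac{13\,dh}{(1-b)\delta\sqrt\nu}.$$

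Averaging over the pairs completes the proof. ☐

The argument also covers the algorithms of [9] in their published form, where the denominator in (3.1) is $|I_j|$.

COROLLARY 4.1. *In the sparse model, each of the six algorithms of [9] with $\lambda\le\delta$ satisfies $\mathbb E\,\tau(r,t)\le13h/(\delta\sqrt\nu)$.*

*Proof.* Redefine the pull as $f_{ij}=c_iR_{ij}-r_j$ for $j\in O_i$. The fixed points are again the zeros of $F$. They are unique, because each update is a contraction with factor $\lambda$ in the maximum norm [9]. The proofs of Lemmas 4.3 and 4.4 apply with $\gamma=1/n$.

Now $|L|\le2h$. Since $c_i\in[1-\lambda,1]$, a low rating has $c_iR_{ij}\le y_0-\delta$ and a high rating has $c_iR_{ij}\ge y_0$. So $K\ge\min(K_-,K_+)$ for $\xi=\delta/2$, and the bound becomes $(4h/\delta+1)\sqrt{6/\nu}$. ☐

**The barrier on complete networks:** Theorem 4.1 leaves room for a gain when users rate many objects. We next show that the barrier persists when they rate all of them.

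On a complete network, write $R_i$ for the rating vector of user $i$, and $\pi_i=c_i/\sum_{i'}c_{i'}$ for its *share* of the reputation. Lemma 4.3 gives

$$r^\circ=P\sum_i\pi_iR_i,\tag{4.3}$$

where the shares are evaluated at $r^\circ$.

THEOREM 4.2. *In the complete model, let $v=\frac1m\sum_l(t_l-\bar t)^2$ and assume $mv\ge1$. For every admissible rule,*

$$\mathbb E\,\tau(r,t)\le\frac{20}{(1-b)v\delta}\cdot\frac h{\sqrt{N_0}}+Ne^{-mv/4}.$$

*Proof.* Put $A=4/(\kappa v)$. If $h/N>1/(2A)$, the first term exceeds $1$. So assume $h/N\le1/(2A)$.

Fix a pair $j,k$, and let $y=P(t-\bar t\mathbf 1)$. Its entries lie in $[-1,1]$ and sum to zero, and

$$\langle t,y\rangle=\|y\|_2^2=mv-(t_j-t_k)^2/2\ge mv/2.$$

For a spammer, $\langle R_i,y\rangle$ has mean zero. By Hoeffding's inequality [6], it exceeds $\|y\|_2^2/2$ with probability at most $e^{-\|y\|_2^2/2}\le e^{-mv/4}$. Suppose that this happens for no spammer.

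At $r^\circ$, let $c$ and $x$ be the reputation and the residuals of a truthful user. Let $s$ be the total share of the truthful users. By (4.3) and $Py=y$,

$$m\bar x\ge\langle t-r^\circ,y\rangle=\sum_{\text{spammers }i}\pi_i\langle t-R_i,y\rangle\ge(1-s)\frac{mv}4.$$

Lemma 4.2 then gives

$$c\le\frac{Aw_0}{1-s}\le Aw_0\Big(1+\frac{hc}{Nw_0}\Big)\le Aw_0+\frac c2.\tag{4.4}$$

Thus the event $c\le2Aw_0$, which is determined by $\mathcal F$, has probability at least $1-Ne^{-mv/4}$. On this event, $|L|\le2Ahw_0$.

Take $\xi=2\delta w_0$. A random spammer gives one of $j,k$ a low rating and the other a high rating with probability at least $2/9$, and it then counts towards $K$. By Lemma 4.4, (4.2) and Jensen's inequality,

$$\mathbb E\operatorname{sign}(r_j-r_k)\le\Big(\frac{8h}{(1-b)v\delta}+1\Big)\sqrt{\frac9{2N_0}}+Ne^{-mv/4}.$$

Since $9\sqrt{9/2}<20$, the theorem follows. ☐

**Collapse to the arithmetic average:** In the coin model, reputation cannot even improve the constant in the square-root threshold.

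THEOREM 4.3. *In the coin model, let $n\to\infty$ with $h=o(n)$, $\log n=o(m)$ and $\log m=o(n)$. Use any admissible rules, which may depend on $n$. Then the ratio of the largest to the smallest reputation at the fixed point tends to $1$ in probability. Moreover, uniformly over pairs of objects, the rule and AA order the pair in the same way with probability tending to $1$.*

*Proof.* Write $R_i=y_0\mathbf 1+ae_i$ with $e_i\in\{\pm1\}^m$, and take $b=2a$. The truthful users form one *camp*, and each spammer forms a camp of its own. By Hoeffding's inequality and a union bound, there is a sequence $\eta_0\to0$ such that, with probability tending to $1$,

$$|\langle e_i,e_{i'}\rangle|\le\eta_0m\ \text{ for }i,i'\text{ in different camps},\qquad\Big|\sum_ie_{il}\Big|\le\eta_0n\ \text{ for all }l.\tag{4.5}$$

Assume (4.5) and that $n$ is large. Fix $j,k$. We treat $r$ and $r^\circ$ together, writing either as $y_0\mathbf 1+au$. Then $u$ equals $\sum_i\pi_ie_i$ or its image under $P$, and the residuals of user $i$ are $a(1-e_{il}u_l)$. Let $\Lambda$ be the ratio of the largest to the smallest reputation.

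First, we show that $\Lambda$ is bounded. For $l\ne j,k$, the residual of user $i$ equals $a\sum_{i'}\pi_{i'}(1-e_{il}e_{i'l})$. For $i'$ in another camp,

$$\sum_{l\ne j,k}(1-e_{il}e_{i'l})\ge m-\eta_0m-4\ge m/2.$$

So the mean residual of user $i$ is at least $a(1-s_i)/2$, where $s_i$ is the share of its camp. A camp has at most $h$ members, all with the same reputation, and at least $N$ users lie outside it. The computation (4.4), now with $A=2/(\kappa a)$, gives $w_0\le c_i\le2Aw_0$. Hence $\Lambda\le2A$ and $s_i\le2Ah/n$.

Second, we show that most entries of $u$ are small. By (4.5),

$$\|u\|_2^2/m\le\max_is_i+\eta_0\le2Ah/n+\eta_0.$$

Put $\eta=2(2Ah/n+\eta_0)^{1/2}$. Then $\eta\to0$ and $\eta\ge\eta_0$. The mean of $|u_l|$ is at most $\eta$, and more than half of the entries satisfy $|u_l|\le\eta$.

Third, we show that all entries are small. Let $M=\max_l|u_l|$, and sort each user's residuals in increasing order. More than half of them lie in $[a(1-\eta),a(1+\eta)]$. So the lower half of every sorted list lies in $[a(1-M),a(1+\eta)]$, and the upper half lies in $[a(1-\eta),a(1+M)]$. Any two sorted lists therefore differ by at most $\theta=a(M+\eta)\le2a$ in each position.

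Lemma 4.1 applies with all coordinates in $S$, since $x_l+\theta/2\le3a\le1/2$. Every mean residual is at least $a(1-\eta)$, so the lemma and monotonicity give

$$\Lambda\le1+\frac{M+\eta}{1-\eta}.$$

Conversely, scale the reputations to numbers $\omega_i\in[1,\Lambda]$ by dividing by the smallest. Each is within $(\Lambda-1)/2$ of $(\Lambda+1)/2$, and their sum is at least $n$. By (4.5),

$$M\le\max_l\frac{|\sum_i\omega_ie_{il}|}{\sum_i\omega_i}\le\frac{\Lambda-1}2+\Lambda\eta\le\frac{M+\eta}{2(1-\eta)}+2A\eta .$$

It follows that $M=O(\eta)$ and $\Lambda\le1+C\eta$, with $C$ depending only on $a$. Applied to $r$, this proves the first claim.

Finally, put $D_i=(e_{ij}-e_{ik})/2$. AA orders the pair by the sign of $X=\sum_iD_i$. By Lemma 4.3, the rule orders it by the sign of $X+Y$, where $Y=\sum_i(\omega_i-1)D_i$ and the $\omega_i$ are taken at $r^\circ$. Let $H=|\mathbb EX|\in\{0,h\}$.

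The event that $\Lambda\le1+C\eta$ at $r^\circ$ is determined by $\mathcal F$, and its probability tends to $1$. On this event, the independent signs of the spammers give

$$\mathbb E[Y^2\mid\mathcal F]\le C^2\eta^2(H^2+n).$$

Thus $Y/(H+\sqrt n)\to0$ in probability. On the other hand, $(X-\mathbb EX)/\sqrt{N/2}$ is asymptotically standard normal, so $|X|/(H+\sqrt n)$ is bounded away from zero in probability. Hence $|Y|<|X|$ with probability tending to $1$, uniformly in the pair. ☐

In particular, suppose that $h/\sqrt n\to x$ in Theorem 4.3. Then every admissible rule has $\mathbb E\,\tau(r,t)\to2\Phi(\sqrt2\,x)-1$, where $\Phi$ is the standard normal distribution function.

**The largest possible gain:** When a constant fraction of the users is truthful, reputation does help. We bound the gain on the balanced network, without assuming monotonicity. Let $Z_{2N}$ be a sum of $2N$ independent fair signs.

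THEOREM 4.4. *Let $w$ be well-posed. At the fixed point of $B(h,N)$, all spammers have the same reputation. The ratio $W$ of a truthful user's reputation to a spammer's satisfies*

$$(N+1-2h)\,W\le N-1,\qquad\text{and}\qquad\tau(r,t)=\Pr(-2hW<Z_{2N}\le2hW).$$

*In particular, with $q=h/n$, we have $W\le\frac{1-q}{1-3q}$ if $q<1/3$, and $\tau(r,t)<1$ if $q\le1/4$.*

*Proof.* Permuting the spammers together with the coordinates of $\epsilon$ preserves the network. By uniqueness it preserves the fixed point, so the spammers' reputations are equal. Each spammer has share $\pi=1/(hW+N)$, and the truthful users have total share $s=hW\pi$. The score of the object $(z,\epsilon)$ is

$$y_0+az\Big(s+\pi\sum_i\epsilon_i\Big).$$

The scores of $(1,\epsilon)$ and $(-1,\epsilon')$ therefore differ by $a\pi(2hW+\sum_i\epsilon_i+\sum_i\epsilon'_i)$. This gives the formula for $\tau$, and shows that $\tau=1$ exactly when $hW>N$.

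The inequality is immediate if $W\le1$. So let $W>1$, which implies $s>\pi$. Let $x$ be the residual vector of a truthful user, let $S$ be the set of objects with $\epsilon_1=-1$, and put $Y=\pi\sum_{i\ge2}\epsilon_i$. Outside $S$, spammer 1 has the same residuals as a truthful user. On $S$, the residuals of the truthful user and of spammer 1 are, respectively,

$$a(1-s+\pi-Y)\qquad\text{and}\qquad a(1+s-\pi+Y).$$

Negating $\epsilon_2,\dots,\epsilon_N$ permutes $S$ and negates $Y$. Hence the residuals of spammer 1 are a permutation of $x+\theta\mathbf 1_S$, where $\theta=2a(s-\pi)$. Also $\bar x_S=a(1-s+\pi)$ and $x_l+\theta/2\le3a\le1/2$. By Lemma 4.1,

$$W\le\frac{1+s-\pi}{1-s+\pi}=\frac{2hW+N-1}{N+1},$$

which is the stated inequality. For $q<1/3$, it yields $W\le N/(N-2h)=\frac{1-q}{1-3q}$. For $q\le1/4$, it then yields $hW/N\le\frac q{1-3q}\le1$. ☐

## 5 Matching Constructions

We now show that the square-root threshold is attained and that Theorem 4.4 is asymptotically sharp. We then show that the bounds for complete networks fail without uniqueness.

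**The arithmetic average attains the square-root threshold:** Suppose that each object $j$ has exactly $h$ genuine ratings, all equal to $t_j$. Suppose also that $t$ takes values in a fixed finite set and that a fixed fraction of the spammers is random. Let $\mu$ be the expected rating of a uniformly chosen spammer.

Under AA, $|I_j|(r_j-\mu)$ equals $h(t_j-\mu)$ plus a term with mean zero and variance $O(\nu)$. As $\nu\to\infty$, the ratio $|I_j|/|I_k|$ tends to $1$ in probability. By Chebyshev's inequality, $\mathbb E\tau\to1$ when also $h/\sqrt\nu\to\infty$. This matches Theorem 4.1 for fixed $d$. With $\nu=N_0$, it matches Theorem 4.2.

**Rules that approach the largest gain:** For $1\le p<\infty$ and $\zeta>0$, define

$$w_{p,\zeta}(x)=\frac1{\zeta+M_p(x)},\qquad M_p(x)=\Big(\frac1d\sum_{j=1}^d|x_j|^p\Big)^{1/p}.$$

The aggregator $M_p$ lies between AVG and MAX.

LEMMA 5.1. *The rule $w_{p,\zeta}$ is admissible. On a complete network, each iteration multiplies the $\ell_p$ distance to the fixed point by at most $1/(1+\zeta)$.*

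*Proof.* Monotonicity is clear. Let $r$ be a fixed point, with residual vectors $x_i$ and reputations $c_i$. Let $r'$ be any score vector, with reputations $c_i'$. Put $g=r'-r$, $\mu_i=M_p(g|_{O_i})$ and $C_j=\sum_{i\in I_j}c_i'$. The triangle inequality gives $|c_i'-c_i|\le c_i'c_i\mu_i$. Since $F(r)=0$,

$$C_j\,|T_j(r')-r_j|=\Big|\sum_{i\in I_j}(c_i'-c_i)(R_{ij}-r_j)\Big|\le\sum_{i\in I_j}c_i'\,c_ix_{ij}\,\mu_i .$$

We apply Jensen's inequality with the weights $c_i'/C_j$ and sum over $j$. As $c_iM_p(x_i)\le1/(1+\zeta)$, we get

$$\sum_jC_j|T_j(r')-r_j|^p\le\sum_ic_i'\,|O_i|\,\mu_i^p\,\big(c_iM_p(x_i)\big)^p\le(1+\zeta)^{-p}\sum_jC_j|g_j|^p .$$

If $r'$ is a fixed point, this forces $g=0$. On a complete network all $C_j$ are equal, which gives the rate. ☐

THEOREM 5.1. *Let $n\to\infty$ with $h/n\to q\in(0,1)$, and let $W_0\ge1$ satisfy $(1-3q)W_0<1-q$. There are $p$ and $\zeta$, depending only on $q$, $W_0$ and $a$, such that $w_{p,\zeta}$ has $W>W_0$ on $B(h,N)$ for all large $n$.*

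*Proof.* Choose $p$ large and $\zeta$ small so that

$$\zeta W_0^2/a+(1-2^{-1/p})(2W_0+1)<1-q-\max\{0,(1-3q)W_0\}.\tag{5.1}$$

We use the notation from the proof of Theorem 4.4. A truthful user has residuals $a(1-s)(1-\frac1N\sum_i\epsilon_i)$. By the law of large numbers and bounded convergence, their $M_p$ is $a(1-s)(1+o(1))$. The residuals of spammer 1 have mean $a(1+s-\pi)$ on $S$, which contains half of the objects. Their $M_p$ is therefore at least $2^{-1/p}a(1+s-\pi)$.

Suppose that $W\le W_0$ for infinitely many $n$. Pass to a subsequence on which $W$ converges, and write $W$ and $s=qW/(qW+1-q)$ for the limits. Since $\pi\to0$,

$$W\big(\zeta+a(1-s)\big)\ge2^{-1/p}a(1+s).$$

Multiplying by $(qW+1-q)/a$, which is at most $W_0/a$, gives

$$\zeta W_0^2/a+(1-q)W\ge2^{-1/p}(2qW+1-q).$$

Hence

$$(1-3q)W\ge1-q-\zeta W_0^2/a-(1-2^{-1/p})(2W_0+1),$$

which contradicts (5.1). ☐

Let $\Gamma(u)=\frac{1+u}2\ln(1+u)+\frac{1-u}2\ln(1-u)$.

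COROLLARY 5.1. *Consider $B(h,N)$ with $n\to\infty$ and $h/n\to q$.*

*(a) Let $0<q<1/4$ and $E=\Gamma\big(\frac q{1-3q}\big)$. Every sequence of well-posed rules has $1-\tau\ge e^{-2N(E+o(1))}$. For every $\varepsilon>0$, some admissible rule has $1-\tau\le e^{-2N(E-\varepsilon)}$ for all large $n$.*

*(b) If $1/4<q<1$, some admissible rule has $\tau=1$ for all large $n$.*

*Proof.* By Theorem 4.4, $1-\tau$ lies between $\Pr(Z_{2N}\ge2hW)$ and twice this number. Stirling's formula gives $\Pr(Z_{2N}\ge2Nu)=e^{-2N(\Gamma(u)+o(1))}$ for $0<u<1$. Theorem 4.4 gives $hW/N\le\frac q{1-3q}+o(1)$, and Theorem 5.1 comes arbitrarily close to this value. This proves (a). For (b), the condition $q>1/4$ allows a choice of $W_0>(1-q)/q$ in Theorem 5.1. Then $hW>N$ for large $n$. ☐

For comparison, AA has $W=1$. Its exponent is $\Gamma\big(\frac q{1-q}\big)$, and it ranks perfectly only when $h>N$.

**Dropping uniqueness:** Finally, we consider exponential weights, a choice mentioned in [1]. This rule meets every condition of admissibility other than uniqueness.

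THEOREM 5.2. *Let $h\ge2$ and $w(x)=\exp(-\beta M_2(x)^2)$ with $\beta=(n\ln n)/a^2$. Start the iteration (3.1) from the AA scores. On $B(h,N)$, every later iterate has $\tau=1$. In the coin model with $m\ge384n^2\ln n$, the same holds with probability at least $1-1/n$.*

*Proof.* We use the notation from the proof of Theorem 4.3. Suppose that $|\langle e_i,e_{i'}\rangle|\le m/(8n)$ for all users in different camps. On $B(h,N)$, these products are zero. In the coin model, Hoeffding's inequality shows that the assumption fails with probability at most $n^2e^{-m/(128n^2)}\le1/n$.

Let the current scores be $y_0\mathbf 1+au$ with $u=\sum_i\pi_ie_i$, where no spammer has a larger share than a truthful user. This is true at the start. Each truthful user then has share at least $1/n$. Since $h\ge2$, the total truthful share $s$ satisfies $s-\pi_i\ge1/n$ for every spammer $i$. If $e$ is the truthful sign vector, then

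$$\frac{\langle e-e_i,u\rangle}m\ge s-\pi_i-\frac1{4n}\ge\frac3{4n}.$$

The mean squared residual of user $i$ is $a^2(1-2\langle e_i,u\rangle/m+\|u\|_2^2/m)$. The new reputation of a truthful user is therefore at least $e^{3\beta a^2/(2n)}\ge n$ times that of any spammer. So the truthful users outweigh all spammers together, and every new score lies on the correct side of $y_0$. The hypothesis on the shares holds again, and induction completes the proof. ☐

Thus, in the coin model with $h=2$ and $m=\lceil384n^2\ln n\rceil$, one reweighting step ranks perfectly with high probability. On the same data, Theorem 4.2 gives $\mathbb E\tau=O(n^{-1/2})$ for every admissible rule, as long as the variance of $t$ stays bounded away from zero.

## 6 Conclusion

In this paper, we have bounded how far the robustness of the algorithms in [9] can be improved while a unique fixed point is guaranteed. In the sparse model with fixed user degree, and in the complete model with enough objects, no admissible rule passes the square-root threshold of the arithmetic average. On the balanced network, the best well-posed rules lower the threshold for perfect ranking from a truthful fraction of $1/2$ to exactly $1/4$.

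Two questions remain open. One is whether the factor $d$ in Theorem 4.1 can be removed for truthful users on sparse random networks. The other is whether the constant in Theorem 4.4 persists in the coin model with polynomially many objects. Our bounds do not cover algorithms outside the form (3.1), such as those that use weighted medians or keep a separate reference score for computing reputations. Such algorithms may combine uniqueness with stronger robustness.
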